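\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\title{The Worst Case of Locally Optimal Pivoting\\ in Adaptive Cross Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\O}{\mathcal{O}}

\begin{document}

\maketitle

\begin{abstract}
Adaptive cross approximation (ACA) usually pivots on the largest residual entry. A natural alternative, which geometry-aware rules try to imitate, is the pivot that leaves the smallest residual. We analyze the worst case of this locally optimal rule in exact arithmetic. For diagonal pivoting in the trace norm on positive-semidefinite matrices with eigenvalues at most $\lambda_1\geq\lambda_2\geq\cdots>0$, the worst-case number of pivots needed to reach error $\eps=\sum_j\min(\lambda_j,\mu)$ is $\sum_{\lambda_j>\mu}\log_3(\lambda_j/\mu)$, up to an additive $\O(\eps/\mu+\log(\lambda_1/\mu))$. For $\lambda_j=e^{-cj}$, the worst-case error after $k$ pivots is therefore of exact order $\sqrt{k}\,e^{-\sqrt{2ck\log 3}}$, so exponential convergence is lost. Combining residual reduction with pivot magnitude helps only in part. Every diagonal rule that avoids pivots dominated in these two criteria needs $(r-2)\log_3(n/(8r\log n))$ pivots on some $n\times n$ unit-diagonal matrix to come within a factor two of the best rank-$r$ trace error, and one such rule always succeeds with $r\log_3 n+36r$. For general matrices, the Frobenius-optimal rule can diverge: its residual grows like $1.08^k$ on matrices arbitrarily close to rank four. With a larger numerical rank and a smaller base, exponential divergence persists for every unitarily invariant norm and for optimal block pivots of any bounded size.
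\end{abstract}

\section{Introduction}

Kernel matrices and discretized integral operators often have rapidly decaying singular values. Cross approximation exploits this decay by rebuilding a matrix from a few of its own rows and columns \cite{Bebendorf}. Nearly optimal rows and columns always exist \cite{ZO}, but practical methods select them one at a time and never revisit a choice. Their accuracy depends on how well a criterion applied to a single step predicts the error many steps later. This paper studies the most direct criterion, the error after that step.

\subsection{Adaptive cross approximation}

Starting from $E_0=A$, ACA selects a nonzero entry $(i,j)$ of the residual $E_k$ and sets
\[
E_{k+1}=E_k-E_k(:,j)\,(E_k)_{ij}^{-1}\,E_k(i,:).
\]
If $I$ and $J$ collect the first $k$ pivot rows and columns, then $E_k=A-A(:,J)A(I,J)^{-1}A(I,:)$. The usual pivot is the entry of largest magnitude, which gives Gaussian elimination with complete pivoting. For a positive-semidefinite (PSD) matrix one takes $i=j$ and obtains pivoted Cholesky.

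\subsection{Locally optimal pivots}

Loe, Huang, and Needell \cite{LHN} recently described the ACA residual in terms of weighted angles between rows of the singular-vector matrices. Their analysis explains why the largest entry can be a poor pivot. It may belong to an isolated row, whereas a smaller entry that is aligned with many rows nearly annihilates all of them. For a PSD residual $B$, the total alignment of index $i$ is measured by
\begin{equation}\label{eq:mass}
g_i(B)=\frac{\sum_j B_{ij}^2}{B_{ii}}
=\sum_j\|u_j\|_\sigma^2\cos^2\angle_\sigma(u_j,u_i).
\end{equation}
Here the $u_j$ are the rows of the eigenvector matrix of $B$, and lengths and angles are weighted by the eigenvalues as in \cite{LHN}. We call $g_i(B)$ the \emph{mass} of the pivot. It equals the decrease in trace caused by pivoting at $(i,i)$.

The weighted-mass rule of \cite{LHN} maximizes an inexpensive local proxy for this alignment. It performs well in experiments, and its convergence is left open there. A more basic question is whether the ideal behind the proxy is sound. Suppose that the pivot minimizing the next residual were available at no cost. How fast would ACA converge?

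We call such a pivot \emph{locally optimal}. The \emph{trace-optimal rule} for PSD matrices takes a diagonal pivot of largest mass. The \emph{Frobenius-optimal rule} for general matrices takes a pivot minimizing $\|E_{k+1}\|_F$. We find the worst-case rate of the first rule and show that the second can diverge.

\subsection{Related work}

\paragraph{Greedy residual reduction.}
The trace-optimal rule is known as sparse greedy matrix approximation \cite{SS}, greedy Nystr\"om approximation \cite{FGK}, and nuclear-score maximization \cite{FL}. Applied to $X^\top X$, it is greedy column subset selection for $X$. Altschuler et al.\ \cite{Altschuler} compare it with the best column subset through the conditioning of that subset, and give an example showing that this dependence is needed. Fornace and Lindsey \cite{FL} compare it with volume sampling. Their bound gives a factor two of the best rank-$r$ trace error after $\O(r\log(2/\eta))$ pivots, where $\eta$ is that error divided by $\tr A$. Colbrook \cite{Colbrook} gives a small example in which the rule selects a suboptimal pair. To our knowledge, its worst-case rate in terms of eigenvalue decay has not been determined.

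\paragraph{Largest-entry and randomized pivoting.}
Largest-entry pivoting can lose a factor exponential in $k$ against $\sigma_{k+1}$ \cite{CKM}. Even so, determinant estimates show that it inherits algebraic and geometric decay of the singular values \cite{Gilles}; see \cite{DPW} for related estimates for reduced bases. Its growth factor is at most quasi-polynomial \cite{Wilkinson,SU}. Randomly pivoted Cholesky comes within a factor two of the best rank-$r$ trace error, in expectation, after a number of pivots depending only on $r$ \cite{CETW}. Rates for randomized pivoting are studied in \cite{DG}. Volume sampling needs at most $2r$ pivots for the same guarantee \cite{GS}. Its derandomizations \cite{GS,CK} optimize a conditional expectation of the final error, rather than the next residual.

\paragraph{Origins of the techniques.}
Our upper bound starts from the one-step inequality for adaptive sampling \cite{DRVW,CETW}, and its two-phase structure follows \cite{CETW}. Log-determinant potentials are standard in sequential design \cite{SKKS}. The new ingredient is a correction by the effective dimension, which produces the sharp base $3$. Our lower bounds tempt the algorithm with a geometric sequence of decoys, an idea that goes back to the bad example for greedy set cover \cite{Johnson}. The difficulty here is that the columns carrying the residual are themselves available as pivots, and all of them must remain unattractive at every step.

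\subsection{Contributions and organization}

All results concern exact arithmetic and worst-case inputs.

\begin{enumerate}
\item For PSD matrices whose eigenvalues are bounded by a given positive summable sequence, we bound the worst-case pivot count of the trace-optimal rule from both sides (Theorem~\ref{thm:main}). For eigenvalues at most $e^{-cj}$, the worst-case error has exact order $\sqrt k\,e^{-\sqrt{2ck\log3}}$ (Corollary~\ref{cor:rates}).

\item We consider all diagonal rules that never choose a pivot when another is at least as large and has more mass. To come within a factor two of the best rank-$r$ trace error on $n\times n$ PSD matrices, the best such rule needs $(1+o(1))\,r\log_3n$ pivots when $r\to\infty$ and $\log r=o(\log n)$ (Theorem~\ref{thm:undominated}). No rule in this class has the dimension-free guarantee of random pivoting.

\item On general matrices arbitrarily close to rank four, the Frobenius-optimal rule can increase the residual like $1.08^k$ for all but the last four steps (Theorem~\ref{thm:frob}). For each $m$, a similar family of larger numerical rank gives exponential growth for all unitarily invariant norms and all block sizes up to $m$ simultaneously (Theorem~\ref{thm:block}).
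\end{enumerate}

These statements apply to exact residual-based criteria. We make no claim about the nearest-neighbor score of \cite{LHN} or the Galerkin matrices tested there.

Section~\ref{sec:psd} treats the trace-optimal rule, and Section~\ref{sec:mixed} treats rules that also use pivot magnitude. Section~\ref{sec:general} constructs the divergent examples.

\section{Positive-semidefinite matrices}\label{sec:psd}

\subsection{Notation and preliminaries}

All matrices are real. Eigenvalues and singular values are listed in nonincreasing order. Logarithms are natural unless a base is shown, and $\log^+x=\max(\log x,0)$. If a residual vanishes, all later residuals are defined to be zero. Table~\ref{tab:notation} collects the main symbols.

\begin{table}[t]
\caption{Main symbols.}
\label{tab:notation}
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}ll@{}}
\toprule
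Symbol & Meaning\\
\midrule
$E_k$ & Residual after $k$ pivots\\
$g_i(B)$ & Mass of the diagonal pivot $i$, defined when $B_{ii}>0$\\
$\deff(B)=(\tr B)^2/\|B\|_F^2$ & Effective dimension of a nonzero PSD matrix\\
$T_r(A)=\sum_{j>r}\lambda_j(A)$ & Best rank-$r$ trace error\\
$\cP(\lambda)$ & PSD matrices, of any order, with $\lambda_j(A)\leq\lambda_j$ for all $j$\\
$\|X\|_{(\ell)}$ & Ky Fan norm, the sum of the $\ell$ largest singular values\\
$e_q$, $\Id$ & Standard basis vector, identity matrix\\
\bottomrule
\end{tabular}
\end{table}

A diagonal pivot $i$ replaces a PSD matrix $B$ by
\[
B'=B-ww^\top,\qquad w=B(:,i)/\sqrt{B_{ii}},\qquad \|w\|_2^2=g_i(B).
\]
We have $0\preceq B'\preceq B$ and $B'e_i=0$. Since $\sum_iB_{ii}\,g_i(B)=\|B\|_F^2$,
\begin{equation}\label{eq:average}
\max_i g_i(B)\geq\frac{\|B\|_F^2}{\tr B}.
\end{equation}
For $\mu>0$, define
\[
L_\mu(B)=\log\det(\Id+B/\mu)=\log\sum_{I}\mu^{-|I|}\det B(I,I).
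\]
The sum runs over all index sets. In the language of \cite{LHN}, it adds the squared volumes of all blades, measured at scale $\mu$. The matrix determinant lemma gives
\begin{equation}\label{eq:detlemma}
L_\mu(B)-L_\mu(B')=\log\bigl(1+w^\top(\mu\Id+B')^{-1}w\bigr).
\end{equation}

We first show that a trace-optimal pivot lowers $L_\mu$ by about $\log3$ on average (Proposition~\ref{prop:upper}). Lemmas~\ref{lem:realize} and~\ref{lem:schedule} then build matrices on which the rule does no better. Theorem~\ref{thm:main} combines the two directions.

\subsection{A potential for the rank-one update}

A single trace-optimal pivot may lower $L_\mu$ by very little. When this happens, the effective dimension must increase. The following potential accounts for both effects.

\begin{lemma}\label{lem:potential}
Set $\Phi_\mu(B)=L_\mu(B)-\frac23\deff(B)$. Suppose that a diagonal pivot of mass $g\geq\|B\|_F^2/\tr B$ takes the PSD matrix $B$ to $B'\neq0$. Then
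\[
\Phi_\mu(B)-\Phi_\mu(B')\geq\log3-\frac{4\mu}{3g}.
\]
\end{lemma}

\begin{proof}
Let $a=w^\top B'w/g^2\geq0$. By Cauchy--Schwarz,
\[
w^\top(\mu\Id+B')^{-1}w\geq\frac{g^2}{w^\top(\mu\Id+B')w}=\frac1{a+\mu/g}.
\]
The convex function $\log(1+1/x)$ lies above its tangent at $x=\frac12$. Hence \eqref{eq:detlemma} gives
\begin{equation}\label{eq:Ldrop}
L_\mu(B)-L_\mu(B')\geq\log3-\frac43\Bigl(a+\frac\mu g-\frac12\Bigr).
\end{equation}

Write $t=\tr B$, $s=\|B\|_F^2$, and $\rho=gt/s\geq1$. Expanding $B=B'+ww^\top$ shows that $\tr B'=t-g$ and $\|B'\|_F^2=s-(2a+1)g^2$. The function $t^2/s$ is jointly convex for $s>0$, so its tangent plane at $(t,s)$ gives
\begin{equation}\label{eq:Drise}
\deff(B')-\deff(B)\geq-2\rho+(2a+1)\rho^2\geq2a-1.
\end{equation}
Adding two thirds of \eqref{eq:Drise} to \eqref{eq:Ldrop} eliminates $a$ and proves the claim.
\end{proof}

\begin{prop}\label{prop:upper}
Let $A$ be PSD, let $p\geq1$ be an integer, and let $\mu>0$ and $T\geq T_p(A)$. Put $\eps=p\mu+T$. With any tie-breaking, the trace-optimal rule reaches $\tr E_k\leq\eps$ after at most
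\[
\frac{L_\mu(A)}{\log3}+17\,\frac\eps\mu
\]
pivots.
\end{prop}

\begin{proof}
Write $t_k=\tr E_k$, and let $m_k=t_k-t_{k+1}$ be the mass removed from $E_k$. We count the indices $k$ with $t_k>\eps$. For such $k$, the relation $E_k\preceq A$ gives
\[
0<t_k-T\leq\sum_{j\leq p}\lambda_j(E_k)\leq\sqrt p\,\|E_k\|_F.
\]
Together with \eqref{eq:average}, this yields
\begin{equation}\label{eq:massbound}
m_k\geq\frac{(t_k-T)^2}{p\,t_k},
\qquad
\deff(E_k)\leq\frac{p\,t_k^2}{(t_k-T)^2}.
\end{equation}

Suppose that $t_0\geq2\eps$, and let $K$ be the last index with $t_K\geq2\eps$. For $k\leq K$, \eqref{eq:massbound} gives $m_k\geq t_k/(4p)$ and $\deff(E_k)\leq4p$. In particular $2\eps\leq(1-\frac1{4p})^{K-k}t_k$, and so
\[
\sum_{k<K}\frac\mu{m_k}\leq4p\mu\sum_{k<K}\frac1{t_k}\leq4p\mu\cdot\frac{4p}{2\eps}\leq8p.
\]
Summing Lemma~\ref{lem:potential} over $k<K$ gives
\[
K\log3\leq L_\mu(A)+\tfrac23\cdot4p+\tfrac43\cdot8p.
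\]
Thus at most $L_\mu(A)/\log3+13p+1$ indices have $t_k\geq2\eps$. If $t_0<2\eps$, there are none.

Now suppose that $t_k$ and $t_{k+1}$ both lie in $(\eps,2\eps)$. By \eqref{eq:massbound},
\[
\frac1{t_{k+1}-T}-\frac1{t_k-T}\geq\frac{m_k}{(t_k-T)^2}\geq\frac1{2p\eps}.
\]
In this range $0<1/(t_k-T)<1/(p\mu)$, so it contains at most $2\eps/\mu+1$ indices. The result follows from $1\leq p\leq\eps/\mu$.
\end{proof}

\subsection{Decoy pivots}

Inequality \eqref{eq:average} is an equality when all eigenvector entries have the same magnitude. We attach decoy rows and columns to such a matrix. Each decoy lowers one eigenvalue and leaves the eigenvectors unchanged, so the original columns never acquire more than the average mass.

A \emph{schedule} of length $K$ consists of positive-definite diagonal matrices $Y_0,\ldots,Y_K\in\R^{p\times p}$, coordinates $q_0,\ldots,q_{K-1}$, and numbers $\gamma_0>\gamma_1>\cdots>\gamma_{K-1}>0$ such that
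\begin{equation}\label{eq:schedule}
Y_{k+1}=Y_k-\gamma_ke_{q_k}e_{q_k}^\top,
\qquad
\gamma_k>\frac{\tr Y_k^2}{\tr Y_k}
\qquad(0\leq k<K).
\end{equation}
Let $H\in\R^{M\times p}$ have orthonormal columns and entries $\pm M^{-1/2}$. Such a matrix exists whenever $M$ is a multiple of a power of two that is at least $p$: stack copies of $p$ columns of a Sylvester--Hadamard matrix and rescale. Let $G\in\R^{p\times K}$ have columns $\sqrt{\gamma_k}\,e_{q_k}$. For $\tau>0$, define
\begin{equation}\label{eq:psdmatrix}
A_\tau=
\begin{pmatrix}
\tau^2\Id_K&\tau G^\top H^\top\\
\tau HG&HY_0H^\top
\end{pmatrix}.
\end{equation}
The first $K$ indices are the \emph{decoys}, numbered $0,\ldots,K-1$. The remaining indices form the \emph{core}.

\begin{lemma}\label{lem:realize}
For every schedule and every $\tau>0$, the matrix $A_\tau$ is PSD and has the following properties.
\begin{enumerate}
\item[(i)] After decoys $0,\ldots,k-1$ are eliminated, the core block is $HY_kH^\top$ and each remaining decoy has diagonal entry $\tau^2$. If $k<K$, decoy $k$ has mass $\tau^2+\gamma_k$, strictly more than any other pivot.
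\item[(ii)] $\lambda_j(A_\tau)\leq\lambda_j(Y_0)+\tau^2$, where $\lambda_j(Y_0)=0$ for $j>p$, and $T_p(A_\tau)\leq K\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The decoy block is diagonal. Eliminating decoy $k$ therefore subtracts $\gamma_kHe_{q_k}e_{q_k}^\top H^\top$ from the core and leaves the other decoy rows unchanged. The final Schur complement $HY_KH^\top$ is PSD, so $A_\tau$ is PSD.

After $k$ eliminations, decoy $t\geq k$ has mass $(\tau^4+\tau^2\gamma_t)/\tau^2=\tau^2+\gamma_t$. Every core column has diagonal entry $\tr Y_k/M$ and squared norm $(\tau^2\sum_{t\geq k}\gamma_t+\tr Y_k^2)/M$. Since $\sum_{t\geq k}\gamma_t<\tr Y_k$, its mass is less than $\tau^2+\gamma_k$ by \eqref{eq:schedule}. This proves (i).

Write $A_\tau=X^\top X$ and split $X=[X_1\ X_2]$ into decoy and core columns. Then $XX^\top=X_1X_1^\top+X_2X_2^\top$. The first term is $\tau^2$ times an orthogonal projector of rank $K$. The nonzero eigenvalues of the second are those of $Y_0$. Weyl's inequality gives the first bound in (ii). The $p$ largest eigenvalues of the sum add up to at least $\tr Y_0$, which gives the second.
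\end{proof}

\paragraph{Example.}
Take $p=M=2$ and $Y_0=\diag(1,0.4)$, and at each step multiply the larger entry by $0.16$. The entries of $Y_k$ are $0.4^k$ and $0.4^{k+1}$, and $\gamma_k=0.84\cdot0.4^k$. This is a schedule because $0.84>1.16/1.4$. For small $\tau$, largest-entry pivoting takes the two core pivots and leaves a trace of at most $K\tau^2$. The trace-optimal rule instead has $\tr E_k\geq1.4\cdot0.4^k$ for every $k\leq K$, however small $\tau$ is.

\subsection{A slow schedule}

Equality in the proof of Lemma~\ref{lem:potential} suggests that each pivot should divide the largest eigenvalue by three. The next lemma achieves this up to a shift by one index.

\begin{lemma}\label{lem:schedule}
Let $x_0>x_1>\cdots>0$ tend to zero, with $x_{\ell+1}/x_\ell$ nondecreasing. Let $\pi(k)$ be the least index with $x_{\pi(k)}<x_{k+1}/3$. Then $\pi$ is strictly increasing and
\begin{equation}\label{eq:pi}
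x_{k+2}/3\leq x_{\pi(k)}<x_{k+1}/3.
\end{equation}
For every $K\geq1$ there is a schedule of length $K$ in which the entries of $Y_0$ are the $x_\ell$ with $\ell<\pi(K-1)$ and $\ell$ outside the range of $\pi$. For $k<K$, the largest entry of $Y_k$ is $x_k$, and step $k$ replaces it by $x_{\pi(k)}$. In particular, $\gamma_k>\frac23x_k$.
\end{lemma}

\begin{proof}
We have $\pi(k)\geq k+2$ and $x_{\pi(k)-1}\geq x_{k+1}/3$. Multiplying the latter inequality by $x_{\pi(k)}/x_{\pi(k)-1}\geq x_{k+2}/x_{k+1}$ proves \eqref{eq:pi}. It follows that $x_{\pi(k+1)}<x_{k+2}/3\leq x_{\pi(k)}$, so $\pi$ is strictly increasing.

Put $\theta_\ell=1-x_{\ell+1}/x_\ell$ and $\delta_\ell=x_\ell-x_{\ell+1}=\theta_\ell x_\ell$. Both sequences are positive and nonincreasing. With $\gamma_k=x_k-x_{\pi(k)}$, \eqref{eq:pi} gives
\[
\gamma_k-\gamma_{k+1}
=\delta_k-\bigl(x_{\pi(k)}-x_{\pi(k+1)}\bigr)
>\delta_k-\tfrac13(\delta_{k+1}+\delta_{k+2})>0.
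\]

By induction on $k<K$, the entries of $Y_k$ are $x_k,\ldots,x_{\pi(k)-1}$, together with those entries of $Y_0$ that are smaller than $x_{\pi(k)}$. Indeed, step $k$ supplies $x_{\pi(k)}$, and the indices strictly between $\pi(k)$ and $\pi(k+1)$ lie outside the range of $\pi$.

It remains to show that $\tr Y_k^2-\gamma_k\tr Y_k<0$. Entries smaller than $x_{\pi(k)}$ are smaller than $\gamma_k$ and contribute negatively. In the sums below, $\ell$ runs from $k$ to $\pi(k)-1$. Let $\theta$ be the value of $\theta_\ell$ at the last such index with $x_\ell\geq\gamma_k$. Then $(\theta_\ell-\theta)(x_\ell-\gamma_k)\geq0$ for every $\ell$. Using $\sum\delta_\ell=\gamma_k$ and $\delta_\ell\leq\delta_k$, we obtain
\begin{align*}
\theta\sum_\ell x_\ell(x_\ell-\gamma_k)
&\leq\sum_\ell\delta_\ell(x_\ell-\gamma_k)
=\tfrac12\bigl(x_k^2-x_{\pi(k)}^2\bigr)+\tfrac12\sum_\ell\delta_\ell^2-\gamma_k^2\\
&\leq\frac{\gamma_k}2\bigl(x_k+x_{\pi(k)}+\delta_k-2\gamma_k\bigr)
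=\frac{\gamma_k}2\bigl(3x_{\pi(k)}-x_{k+1}\bigr)<0.\qedhere
\end{align*}
\end{proof}

\subsection{The worst-case pivot count}

Let $\lambda_1\geq\lambda_2\geq\cdots>0$ be an infinite summable sequence. Define $W_\lambda(k)$ as the supremum of $\tr E_k$ over all runs of the trace-optimal rule on matrices in $\cP(\lambda)$. Let $N_\lambda(\eps)$ be the least $k$ with $W_\lambda(k)\leq\eps$. Note that the class $\cP(\lambda)$ prescribes upper bounds for the eigenvalues and leaves the dimension free.

\begin{theorem}\label{thm:main}
Let $0<\mu<\lambda_1$ and $\eps=\sum_j\min(\lambda_j,\mu)$. Then
\[
\sum_{j\geq3}\log_3^+\frac{\lambda_j}\mu-2\,\frac\eps\mu
\;\leq\;N_\lambda(\eps)\;\leq\;
\sum_{j\geq1}\log_3^+\frac{\lambda_j}\mu+18\,\frac\eps\mu.
\]
The lower bound holds regardless of how ties are broken.
\end{theorem}

\begin{proof}
For the upper bound, apply Proposition~\ref{prop:upper} with $p=\#\{j:\lambda_j>\mu\}$ and $T=\sum_{j>p}\lambda_j$. The inequality $\log(1+x)\leq\log^+x+\min(1,x)$ gives
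\[
L_\mu(A)\leq\sum_j\log^+(\lambda_j/\mu)+\eps/\mu
\qquad\text{for every }A\in\cP(\lambda).
\]

For the lower bound we may assume $\mu<\lambda_3$. The function
\begin{equation}\label{eq:F}
F(x)=\sum_{j\geq3}\log_3^+(\lambda_j/x)
\end{equation}
decreases continuously and strictly from $\infty$ to $0$ on $(0,\lambda_3]$. Define $x_\ell\in(0,\lambda_3]$ by $F(x_\ell)=\ell$. Since $u\mapsto F(e^{-u})$ is convex and increasing, $-\log x_\ell$ is concave in $\ell$. Hence Lemma~\ref{lem:schedule} applies.

We claim that $\lambda_j(Y_0)\leq\lambda_j$ for all $j$, whatever the length of the schedule. Fix $0<y\leq\lambda_3$. Exactly $\lfloor F(y)\rfloor+1$ indices satisfy $x_\ell\geq y$. By \eqref{eq:pi}, they include $\pi(k)$ whenever $x_{k+2}\geq3y$, which holds for at least $\lfloor F(3y)\rfloor-1$ values of $k$. Moreover, $F(y)-F(3y)$ is at most the integer $\#\{j\geq3:\lambda_j\geq y\}$. The number of entries of $Y_0$ that are at least $y$ is therefore at most
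\[
\lfloor F(y)\rfloor-\lfloor F(3y)\rfloor+2\leq\#\{j\geq1:\lambda_j\geq y\}.
\]
Taking $y=\lambda_j(Y_0)$ proves the claim.

Now let $K=\lfloor F(\mu)\rfloor+1$, and form $A_\tau$ with $M$ the least power of two that is at least the order of $Y_0$. Put $n=K+M$ and choose $\tau^2\leq\lambda_n/3$. By Lemma~\ref{lem:realize}(ii), the matrix $A=\frac34A_\tau$ lies in $\cP(\lambda)$. By Lemma~\ref{lem:realize}(i), the trace-optimal rule takes the $K$ decoys in order, without ties. Each removes a mass greater than $\frac34\cdot\frac23x_k\geq\mu/2$. If $\tr E_N\leq\eps$ for some $N<K$, the next $K-N$ pivots remove at most $\eps$ in total. Thus $N\geq K-2\eps/\mu>F(\mu)-2\eps/\mu$.
\end{proof}

Every $\eps\in(0,\sum_j\lambda_j)$ arises from exactly one $\mu$. The sum $\frac12\sum_j\log^+(\lambda_j/\mu)$ is the rate--distortion function, at distortion $\eps$, of a Gaussian vector with variances $\lambda_j$ \cite{CT}. The SVD spends one step on each eigenvalue above $\mu$. In the worst case, the trace-optimal rule spends one step on each ternary digit of each ratio $\lambda_j/\mu$.

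For algebraic decay $\lambda_j=j^{-\alpha}$ with $\alpha>1$, the two counts have the same order, and the theorem gives the optimal rate $W_\lambda(k)=\O(k^{1-\alpha})$. For faster decay they separate.

\begin{corollary}\label{cor:rates}
Let $c,\beta>0$. If $\lambda_j=e^{-cj}$, then
\[
W_\lambda(k)\asymp\sqrt k\,\exp\bigl(-\sqrt{2ck\log3}\bigr)
\qquad(k\geq1),
\]
with implied constants depending only on $c$. If $\lambda_j=\exp(-cj^\beta)$, then as $k\to\infty$,
\[
\log\frac1{W_\lambda(k)}\sim\Bigl((1+1/\beta)\,c^{1/\beta}\,k\log3\Bigr)^{\beta/(\beta+1)}.
\]
\end{corollary}

\begin{proof}
Write $\mu=e^{-u}$ and let $u\to\infty$. Comparison with integrals gives
\[
\sum_j\max(u-cj^\beta,0)=\frac\beta{\beta+1}\,c^{-1/\beta}u^{1+1/\beta}+\O(u),
\qquad
\frac\eps\mu\asymp u^{1/\beta}.
\]
The terms $j=1,2$ contribute $\O(u)$, so Theorem~\ref{thm:main} gives the second statement. For $\beta=1$ it gives $N_\lambda(\eps)=u^2/(2c\log3)+\O(u)$ with $\eps\asymp ue^{-u}$. For a sufficiently large constant $C$ and all large $k$, we therefore have $N_\lambda(\eps)\leq k$ at $u=\sqrt{2ck\log3}-C$ and $N_\lambda(\eps)>k$ at $u=\sqrt{2ck\log3}+C$. This proves the first statement.
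\end{proof}

The slow matrices are small. In the proof of Theorem~\ref{thm:main}, every entry of $Y_0$ is at least $x_K/3\geq\mu/9$, so $Y_0$ has order at most $9\eps/\mu$. For $\lambda_j=e^{-cj}$, the example for step $k$ thus has order $n=\O(k)$. On the same matrix, largest-entry pivoting satisfies
\[
\tr E_k\leq n(\lambda_1\cdots\lambda_{k+1})^{1/(k+1)}\leq ne^{-ck/2},
\]
because its pivots are nonincreasing and their product is a principal minor; compare \cite{Gilles}.

The slowdown also occurs when the residual is measured in the Frobenius norm or another Schatten norm.

\begin{prop}\label{prop:schatten}
Let $1\leq\alpha<\infty$ and $K\geq1$, and define $x_k\in(0,\lambda_3]$ by $F(x_k)=k$, with $F$ as in \eqref{eq:F}. There is a matrix in $\cP(\lambda)$ on which the diagonal rule minimizing the Schatten $\alpha$-norm of the next residual has $\|E_k\|_2\geq\frac34x_k$ for all $k<K$.
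\end{prop}

\begin{proof}
Use $\frac34A_\tau$ as above, with a schedule of length $K$. It suffices to show that the rule takes the decoys of $A_\tau$ in order when $\tau$ is small. Suppose that the first $k$ have been eliminated. As $\tau\to0$, the residual after one more diagonal pivot tends to its core block, which has the form $H(Y_k-vv^\top)H^\top$. Here $\|v\|_2^2=\gamma_t$ for decoy $t$, and $\|v\|_2^2=\tr Y_k^2/\tr Y_k$ for a core pivot. Every competitor of decoy $k$ thus has $\|v\|_2^2<\gamma_k$. The triangle inequality and interlacing give
\[
\|Y_k-vv^\top\|_{(\ell)}
\geq\max\bigl\{\|Y_k\|_{(\ell)}-\gamma_k,\ \|Y_k\|_{(\ell+1)}-x_k\bigr\}
=\|Y_{k+1}\|_{(\ell)}
\]
for every $\ell$. The equality holds because step $k$ lowers the largest entry of $Y_k$. Thus the spectrum of $Y_k-vv^\top$ weakly majorizes that of $Y_{k+1}$ and has a strictly larger sum. Its Schatten $\alpha$-norm is then strictly larger \cite[Chapter~II]{Bhatia}. These finitely many strict inequalities persist for small $\tau>0$.
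\end{proof}

\section{Rules that combine magnitude and mass}\label{sec:mixed}

The decoys in Theorem~\ref{thm:main} have tiny diagonal entries, so it is natural to take pivot magnitude into account as well. A balance between alignment and magnitude is also advocated in \cite{LHN}. We now determine how much such a balance can achieve.

A diagonal pivot $i$ of a PSD residual $B$ is \emph{dominated} if some index $j$ satisfies
\[
B_{jj}\geq B_{ii}\qquad\text{and}\qquad g_j(B)>g_i(B).
\]
A rule is \emph{undominated} if it never selects a dominated pivot. This class includes maximizing any score that is nondecreasing in $B_{ii}$ and strictly increasing in $g_i(B)$, such as $\sum_jB_{ij}^2$. It includes maximizing the mass among pivots above a threshold, and largest-entry pivoting with ties broken by mass. It also includes every way of switching among these rules. Algorithm~\ref{alg:hybrid} is a simple member of the class.

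\begin{algorithm}[ht]
\caption{Largest entries, then largest masses}\label{alg:hybrid}
\begin{algorithmic}[1]
\Require PSD matrix $A\in\R^{n\times n}$, comparison rank $r$, budget $k_{\max}$
\Ensure Pivot set $I$
\State $B\gets A$, $I\gets\varnothing$
\While{$|I|<k_{\max}$ and $B\neq0$}
  \If{$|I|<r$}
    \State choose $i$ maximizing $B_{ii}$, breaking ties by largest $g_i(B)$
  \Else
    \State choose $i$ maximizing $g_i(B)$
  \EndIf
  \State $I\gets I\cup\{i\}$, \quad $B\gets B-B(:,i)B_{ii}^{-1}B(i,:)$
\EndWhile
\State \Return $I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:undominated}
Let $n>r\geq3$.
\begin{enumerate}
\item[(i)] For every $n\times n$ PSD matrix, Algorithm~\ref{alg:hybrid} reaches $\tr E_k\leq2T_r(A)$ after at most $r\log_3n+36r$ pivots.
\item[(ii)] If $n\geq8r\log n$, there is an $n\times n$ PSD matrix with unit diagonal on which every undominated rule needs at least
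\[
(r-2)\log_3\frac n{8r\log n}
\]
pivots to reach $\tr E_k\leq2T_r(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $T_r(A)=0$, then $r$ pivots suffice. Otherwise put $\mu=T_r(A)/r$. Because $B'e_i=0$, the right-hand side of \eqref{eq:detlemma} is at least $\log(1+w_i^2/\mu)=\log(1+B_{ii}/\mu)$. For $j\leq r$, the $j$th pivot is at least $\tr E_{j-1}/n\geq\lambda_j(A)/n$. Therefore
\[
L_\mu(E_r)\leq\sum_{j\leq r}\log\frac{1+\lambda_j(A)/\mu}{1+\lambda_j(A)/(n\mu)}+\frac{T_r(A)}\mu\leq r\log n+r.
\]
Apply Proposition~\ref{prop:upper} to $E_r$ with $p=r$ and $T=T_r(A)$, so that $\eps=2T_r(A)$ and $\eps/\mu=2r$. The total number of pivots is at most $r+(r\log_3n+r)+34r$.

(ii) Apply Lemma~\ref{lem:schedule} to $x_\ell=x_0z^\ell$ with $z=3^{-1/(r-2)}$. Then $\pi(k)=k+r$, and the entries of $Y_k$ are $x_k,\ldots,x_{k+r-1}$. Let $h$ be the power of two in $[r,2r)$. Let $K$ be the least integer with $K\geq r\log_3n$ for which $h$ divides $M=n-K$. The hypothesis forces $n\geq9$, so
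\[
K\leq r\log_3n+2r\leq2r\log n,\qquad M\geq n/2.
\]
Choose $x_0$ so that $\tr Y_0=M$, and take $\tau=1$ in \eqref{eq:psdmatrix}. The resulting matrix $A$ has unit diagonal, and $T_r(A)\leq K$.

At each step $k<K$, decoy $k$ has diagonal entry one, which is maximal, and it has strictly the largest mass. It dominates every other pivot. Every undominated rule therefore takes the decoys in order, and $\tr E_k\geq Mz^k$ for $k\leq K$. If $\tr E_N\leq2T_r(A)$, then either $N>K$ or $Mz^N\leq2K$. In both cases $N\geq(r-2)\log_3(M/(2K))$, which implies the stated bound.
\end{proof}

The two bounds agree to leading order when $r\to\infty$ and $\log r=o(\log n)$. For fixed $r$, the lower bound tends to infinity with $n$, while randomly pivoted Cholesky needs a bounded number of pivots \cite{CETW}. Any diagonal rule with a dimension-free guarantee must therefore sometimes select a dominated pivot. Random pivoting does so on this example because the core columns, although individually unattractive, together carry most of the trace.

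\section{General matrices}\label{sec:general}

For PSD matrices, every diagonal pivot reduces the residual. For general matrices, every available pivot may increase it. We show that a locally optimal rule can remain in this situation for arbitrarily many steps.

\subsection{A bordered Hadamard core}

Let $d$ be a power of two, and let $Q$ be the orthogonally scaled Sylvester--Hadamard matrix of order $d$. Set $U=Q$ and $V=QS$, where $S$ is a diagonal sign matrix. Fix $z>1$ and write
\[
x_t=z^t,\qquad\beta_t=x_{t+d}-x_t.
\]
In this section the subscript of $e_t\in\R^d$ is read modulo $d$. Define
\[
\Sigma_k=\sum_{t=k}^{k+d-1}x_te_te_t^\top,
\qquad
C_k=U\Sigma_kV^\top.
\]
Then $\Sigma_{k+1}=\Sigma_k+\beta_ke_ke_k^\top$, and the singular values of $C_k$ are $z^k$ times those of $C_0$. With $P=[e_0\ \cdots\ e_{K-1}]$ and $D=\diag(\beta_0^{-1},\ldots,\beta_{K-1}^{-1})$, put
\begin{equation}\label{eq:genmatrix}
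A=
\begin{pmatrix}
-\tau^2D&\tau P^\top V^\top\\
\tau UP&C_0
\end{pmatrix}.
\end{equation}
As before, the first $K$ indices are decoys. Eliminating the diagonal decoy pivots $0,\ldots,k-1$ changes the core to $C_k$ and leaves the other decoy rows and columns unchanged. In particular, $A$ is nonsingular.

Cross approximation commutes with row and column scaling. For any fixed pivot rows and columns, the core block of the residual is thus independent of $\tau$, and the other blocks tend to zero with $\tau$. There are finitely many pivot choices, so any strict comparison between Frobenius or Ky Fan norms of core blocks also holds for the full residuals when $\tau$ is small.

As $\tau\to0$ we also have $\sigma_{d+1}(A)/\sigma_1(A)\to0$. For small $\tau$, the nuclear norm of $A-(0\oplus C_0)$ is at most $\|C_0\|_2$. The residuals along the decoy sequence then satisfy
\begin{equation}\label{eq:growth}
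\|E_k\|\geq\|0\oplus C_k\|=z^k\|0\oplus C_0\|\geq\tfrac12z^k\|A\|
\qquad(0\leq k\leq K)
\end{equation}
in every unitarily invariant norm. It remains to choose $d$, $z$, and $S$ so that this sequence is locally optimal.

\subsection{Divergence in the Frobenius norm}

\begin{theorem}\label{thm:frob}
For every $n\geq5$ and $\eta>0$, there is a nonsingular $A\in\R^{n\times n}$ with $\sigma_5(A)\leq\eta\,\sigma_1(A)$ on which the Frobenius-optimal rule has no ties in its first $n-4$ steps and
\[
\|E_k\|_F\geq\tfrac12\,(1.08)^k\,\|A\|_F
\qquad(0\leq k\leq n-4).
\]
\end{theorem}

\begin{proof}
Take $d=4$, $z=1.08$, $S=\diag(1,1,1,-1)$, and $K=n-4$. Suppose that the first $k<K$ decoys have been eliminated. We compute the increase in the squared Frobenius norm of the core for each available pivot, in units of $x_k^2$. Write $C=C_k/x_k$. Its singular values are $1,z,z^2,z^3$. Let $s_a=\sum_{q=0}^3z^{aq}$, so that $\|C\|_F^2=s_2$.

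\emph{Decoy row and decoy column.} The pivot must be diagonal, say $(t,t)$ with $t\geq k$. It adds $\beta_t\geq\beta_k$ to a singular value of $C_k$ that is at least $x_k$. The increase is uniquely smallest at $t=k$, where it equals
\[
z^8-1<0.86.
\]

\emph{One decoy index and one core index.} Consider core row $i$ and a decoy column; the other case is the transpose. The core part of the column is a multiple of a left singular vector $u$ of $C$, with entries $\pm\frac12$ and singular value $\sigma\leq z^3$. The subtracted matrix $u\,C(i,:)/u(i)$ has squared norm $s_2$, and its inner product with $C$ is $\sigma^2$. The increase is
\[
s_2-2\sigma^2\geq s_2-2z^6>1.9.
\]

\emph{Core row and core column.} Every row and column of $C$ has squared norm $s_2/4$. The increase at $(i,j)$ is therefore
\[
\frac{s_2^2}{16\,C_{ij}^2}-\frac{2\,(CC^\top C)_{ij}}{C_{ij}}.
\]
Among the four signs $4U_{iq}V_{jq}$, an odd number are negative. Up to a common sign, we thus have $4C_{ij}=s_1-2z^q$ and $4(CC^\top C)_{ij}=s_3-2z^{3q}$ for some $q\in\{0,1,2,3\}$. To five decimals, $s_1=4.50611$, $s_2=5.11376$, and $s_3=5.84559$. The four possible increases exceed
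\[
1.09,\qquad1.91,\qquad3.07,\qquad4.76,
\]
respectively.

Hence $(k,k)$ is the unique optimal pivot for small $\tau$, and \eqref{eq:growth} completes the proof.
\end{proof}

Exponential growth is the worst possible behavior of this rule. Each entry of the next residual is a $2\times2$ minor divided by the pivot. Averaging over pivots with weights $(E_k)_{ij}^2$, as in \cite{ZO}, shows that the best pivot satisfies $\|E_{k+1}\|_F\leq\sqrt2\,\|E_k\|_F$. The worst-case base therefore lies between $1.08$ and $\sqrt2$. Theorem~\ref{thm:frob} also shows that the rule has an exponential growth factor as a strategy for Gaussian elimination, in contrast to complete pivoting \cite{Wilkinson}.

\subsection{Other norms and block pivots}

One might try to avoid this example by changing the norm or by optimizing several pivots at once. A larger core defeats both changes.

\begin{theorem}\label{thm:block}
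Let $m\geq1$, and let $d\geq2$ be the least power of two with $d>4096\,m^3\log d$. For every $K\geq1$ and $\eta>0$, there is a nonsingular matrix $A$ of order $K+d$ with $\sigma_{d+1}(A)\leq\eta\,\sigma_1(A)$ and the following properties. Let $E_k$ be the residual after its first $k$ diagonal pivots, and let $\|\cdot\|$ be any unitarily invariant norm.
\begin{enumerate}
\item[(i)] If $1\leq h\leq m$ and $k+h\leq K$, then among all nonsingular $h\times h$ pivot blocks of $E_k$, the next $h$ diagonal positions give the unique block that minimizes the norm of the residual.
\item[(ii)] $\|E_k\|\geq\frac12\,2^{k/d}\,\|A\|$ for $0\leq k\leq K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $z=2^{1/d}$ in \eqref{eq:genmatrix}. Then $\beta_t=x_t$, and the diagonal entries of $\Sigma_k$ lie in $[x_k,2x_k)$. Part (ii) is \eqref{eq:growth}.

Put $\kappa=\sqrt{8\log d/d}$. We choose $S$ so that
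\begin{equation}\label{eq:flat}
|(C_k)_{ij}|\leq2\kappa x_k\qquad\text{for all }i,j,k.
\end{equation}
For independent random signs, Hoeffding's inequality bounds the probability of each violation by $2d^{-4}$. Since $C_{k+d}=2C_k$, there are at most $d^3$ distinct conditions, so a suitable $S$ exists.

Let $(I,J)$ be a competing $h\times h$ pivot block of $E_k$. By Fan's dominance theorem \cite[Theorem~IV.2.2]{Bhatia}, it suffices to show that the core of its residual has Ky Fan $\ell$-norm strictly greater than $\|\Sigma_{k+h}\|_{(\ell)}$ for every $1\leq\ell\leq d$.

\emph{Case 1: $I$ and $J$ contain only decoys.} Nonsingularity forces $I=J=\{t_1<\cdots<t_h\}$. We have $t_a\geq k+a-1$, and $t_h\geq k+h$ because the block is a competitor. The singular values of the new core are the diagonal entries of
\[
\Sigma'=\Sigma_k+\sum_{a=1}^hx_{t_a}e_{t_a}e_{t_a}^\top.
\]

Suppose first that $\ell\geq h$. At most $h$ entries of $\Sigma_k$ have changed. The $d-\ell$ smallest entries of $\Sigma'$ therefore sum to at most $x_{k+h}+\cdots+x_{k+h+d-\ell-1}$, which is the corresponding sum for $\Sigma_{k+h}$. Since $\tr\Sigma'>\tr\Sigma_{k+h}$, the required inequality follows.

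Now let $\ell<h$, and choose $\ell$ distinct coordinates that include the residues of $t_{h-\ell+1},\ldots,t_h$ modulo $d$. Those $t_a$ that are less than $k+d$ have distinct residues, at which $\Sigma_k$ has entry $x_{t_a}$. Every other entry of $\Sigma_k$ is at least $x_k$. Hence
\[
\|\Sigma'\|_{(\ell)}\geq\sum_{a>h-\ell}c_a,
\qquad
c_a=
\begin{cases}
2x_{t_a},&t_a<k+d,\\
x_{t_a}+x_k,&t_a\geq k+d.
\end{cases}
\]
In the second alternative, $c_a\geq3x_k>2x_{k+h}$. Thus $c_a\geq2x_{k+a-1}$ always, with strict inequality for $a=h$. This suffices, because $\|\Sigma_{k+h}\|_{(\ell)}=\sum_{a>h-\ell}2x_{k+a-1}$.

\emph{Case 2: $I$ or $J$ contains a core index.} By transposition, assume that $I$ contains the core row $i$. Write $u_i$ and $v_j$ for the rows of $U$ and $V$, viewed as column vectors. The new core is $U(\Sigma_k-R)V^\top$, where $R$ has rank at most $h$.

Let $Z$ have as its columns the vectors $v_j$ for the core columns in $J$, and the distinct vectors $e_t$ for the decoy columns in $J$. The range of $R$ lies in the range of $\Sigma_kZ$; let $\Pi$ be the orthogonal projector onto the latter. The at most $m$ columns of $Z$ are unit vectors whose pairwise inner products have magnitude at most $d^{-1/2}$. Hence $Z^\top Z\succeq\frac12\Id$ and $\sigma_{\min}(\Sigma_kZ)\geq x_k/\sqrt2$. By \eqref{eq:flat} and $|U_{iq}|=d^{-1/2}\leq\kappa$, every entry of $Z^\top\Sigma_ku_i$ has magnitude at most $2\kappa x_k$. Therefore
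\[
\|\Pi u_i\|_2\leq\frac{\|Z^\top\Sigma_ku_i\|_2}{\sigma_{\min}(\Sigma_kZ)}\leq2\sqrt{2m}\,\kappa<\frac1{8m}.
\]

Row $i$ of the residual vanishes, so $R^\top\Pi u_i=R^\top u_i=\Sigma_ku_i$. The last vector has norm at least $x_k$, and it follows that $\|R\|_2>8mx_k$. We use $\sigma_1(\Sigma_k-R)\geq\|R\|_2-2x_k$ for the largest singular value, and Weyl's inequality $\sigma_a(\Sigma_k-R)\geq\sigma_{a+h}(\Sigma_k)$ for the others. This gives
\begin{align*}
\|\Sigma_k-R\|_{(\ell)}
&\geq\|R\|_2-2x_k+\|\Sigma_k\|_{(\ell)}-2(h+1)x_k\\
&>\|\Sigma_k\|_{(\ell)}+2hx_k
\geq\|\Sigma_{k+h}\|_{(\ell)}.\qedhere
\end{align*}
\end{proof}

Case 2 is a block version of the small-cosine effect described in \cite{LHN}. Annihilating a row with columns that are nearly orthogonal to it requires a very large update. A locally optimal rule declines this one-time increase and accepts a small increase at every step instead.

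Finally, the pivots in these examples can also be made the largest entries.

\begin{corollary}\label{cor:largest}
If the order of the matrix is allowed to increase, then the pivots in Theorems~\ref{thm:frob} and~\ref{thm:block} can in addition be made the unique largest entries in magnitude of their residuals. The number of these pivots and the singular-value and residual bounds are unchanged.
\end{corollary}

\begin{proof}
Replace each core row and column by $M$ copies scaled by $M^{-1/2}$. This replaces $A$ by $XAX^\top$, where $X$ has orthonormal columns. A nonsingular pivot block contains at most one copy of each row and column, and its residual is $XEX^\top$, where $E$ is the corresponding residual of $A$. All norm comparisons are therefore preserved. As $M\to\infty$, all entries of $E_0,\ldots,E_{K-1}$ outside the decoy block tend to zero. The decoy entries keep their magnitudes $\tau^2/\beta_t$, which decrease strictly in $t$.
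\end{proof}

\section{Conclusion}

The pivot that most improves the next residual can be a poor guide to later ones. For PSD matrices, the trace-optimal rule is guaranteed an amortized reduction of about $\log3$ in a log-volume potential, and decoy pivots can hold it to that amount. It therefore attains the optimal order for algebraic eigenvalue decay, but in the worst case only a root-exponential rate for geometric decay. Adding pivot magnitude reduces the cost of a factor-two approximation to about $r\log_3n$ pivots, and no undominated rule improves on this asymptotically. For general matrices, local optimality does not even prevent exponential divergence.

Three questions remain open. The first is the exact growth rate of the Frobenius-optimal rule, which we have only placed between $1.08$ and $\sqrt2$. The second is whether the rule minimizing the largest entry of the next residual, a criterion that is not unitarily invariant, also has exponential growth. The third is which structural assumptions exclude decoys. Our examples show that eigenvalue bounds alone do not, so a proof of geometric convergence for the trace-optimal rule on radial-basis matrices would have to use further properties of the kernel.

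\end{document}
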